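# Two Witnesses Suffice: Self-Enforcing Information Sharing in Decodable POMGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration for Partially Observable Markov Games (POMGs) works with the joint history of all players. Competing players, however, have no obligation to report their part of it. We study equilibria in which reports are unverifiable, payments are unavailable, and sharing must be in each player's own interest. The complexity turns out to depend on how many players witness each signal and action. With three witnesses, majority voting recovers the joint history. With two, a lie cannot be attributed, and full disclosure can be incompatible with equilibrium. Nevertheless, we show that every two-witness game has an $\varepsilon$-equilibrium that publicly narrows the history of each signal down to $O(1/\varepsilon)$ candidates. For a fixed number of players, this bound is optimal and is independent of the horizon, dynamics and rewards. Value iteration over these lists gives a polynomial-time approximation scheme for general-sum POMGs with a fixed decoding length. Its exponent is polynomial in $1/\varepsilon$, and an exponent of $\Omega(1/\varepsilon)$ is necessary under Gap-ETH. With one witness, constant accuracy is PSPACE-hard, even if each player's history can be reconstructed from those of the others.

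## 1 Introduction

In a POMG, each player acts on her own observations. Structural conditions such as decodability, observability and low rank make such games learnable from few samples (1; 2; 3). Turning a model into an equilibrium is a separate difficulty, because these conditions concern the *joint* history, which no player sees.

Efficient planners generally resolve this by requiring the players to share information (4; 5). The optimistic value iteration (OVI) framework of (1), our starting point, illustrates the gap. It defines each policy on a private history, while its Bellman recursion returns policies of the joint history. Executing them requires competitors to disclose their observations, and the equilibrium guarantee does not cover false disclosures. We ask when value iteration remains possible if the players may lie.

We use the standard notion of communication equilibrium (6; 7), in which a mediator collects reports and recommends actions. The mediator observes nothing itself and cannot pay or compel anyone. We call a game *$w$-witnessed* if every signal and action is seen by at least $w$ players. For example, $w=2$ holds when fields of view overlap and each player's action is visible to a neighbor.

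Table 1: Complexity of $\varepsilon$-communication equilibria in $L$-decodable POMGs with a constant number $M$ of players, horizon $H$ and $N$ windows of length $L$. Total rewards lie in $[0,1]$.

| Witnesses | Upper bound | Lower bound |
|---|---|---|
| 1 | – | PSPACE-hard for constant $\varepsilon$, even if any $M-1$ players know everything together |
| 2 | $(NH)^{\mathrm{poly}(1/\varepsilon)}$ | $(NH)^{\Omega(1/\varepsilon)}$ under Gap-ETH; PSPACE-hard for inverse-polynomial $\varepsilon$ |
| 3 or more | $\mathrm{poly}(N,H,\log(1/\varepsilon))$ | – |

The last row follows from majority voting. Our contributions concern the other two.

- **Disclosure up to a short list.** We let each witness mix a secret, random number of decoys with the truth. A lie is then worth at most one extra decoy. This gives an approximate equilibrium with short public lists in every two-witness game (Theorem 7).
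- **An approximation scheme.** We compute an equilibrium by propagating optimistic and pessimistic value certificates over lists (Theorem 8). The same algorithm solves jointly observable two-witness games in quasi-polynomial time at any fixed accuracy (Corollary 9).
- **Limits.** The list length is optimal and the exponent must grow with $1/\varepsilon$ (Theorem 11). The two-witness condition cannot be weakened to the classical condition of non-exclusive information (Theorem 12).

### 1.1 Related Work

**Provable methods for POMGs.** The algorithms of (2; 3) are sample-efficient and use computationally intractable subroutines. Decodability was introduced for a single agent in (8) and applied to games in (1). Quasi-polynomial planning is known for observable games with a common history (5), and under several prescribed sharing patterns (4). The work (9) optimizes communication in teams. These planning results do not address false reports by competitors.

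**Strategic communication.** Communication equilibria can be computed in time polynomial in the game tree (10), which is exponential in $H$ here. Polynomial dependence on the horizon is obtained in (11) for a principal and an agent whose private information is revealed in hindsight. Non-exclusive information originates in (12). The literature on two informed senders identifies preferences under which full revelation is possible (13; 14; 15), and (16) studies two senders with a mediator. Our list guarantee holds for all preferences and in dynamic games.

**Techniques.** Secret random cutoffs also appear in rational secret sharing (17) and partially fair computation (18). Our recursion combines promised continuation values (19; 11) with beliefs conditioned on common information (20). Hiding a clause from a planner goes back to (21).

## 2 Background

We consider a finite POMG with $M\ge2$ players and horizon $H$. At step $h$, a hidden state emits a joint observation $\boldsymbol o_h\in\mathcal O$. Player $i$ sees $o_{h,i}\in\mathcal O_i$, and the players choose $\boldsymbol a_h\in\mathcal A$.

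Rewards $r_{h,i}(\boldsymbol o_h,\boldsymbol a_h)$ are nonnegative and satisfy $\sum_h\|r_{h,i}\|_\infty\le1$. Per-step rewards in $[0,1]$ are covered after division by $H$. Throughout, $0<\varepsilon\le1$.

**Definition 1** ($L$-decodability (1)). *A POMG is $L$-decodable if the posterior of the state given the joint history depends only on the last $L$ joint observations and the actions between them.*

**Definition 2** (Witnesses). *A POMG is $w$-witnessed if the following hold.*

1. *The joint observation is a tuple of signals. Each signal has a fixed set of at least $w$ witnesses, and $o_{h,i}$ consists of the signals that $i$ witnesses.*
2. *For each player $i$, a fixed signal that she witnesses records her previous action.*

Every POMG becomes 1-witnessed when each player's last action is appended to her observation. We write $o_{h,ij}$ for the tuple of signals seen by both $i$ and $j$.

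Let $x_h$ be the window of the last $L$ joint observations, padded at the start, and let $N=|\mathcal O|^L$. Under Definitions 1 and 2, the next joint observation has a law $P_h(\cdot\mid x_h,\boldsymbol a_h)$. The input to our algorithms is the rational table of $P_h$ and $r_{h,i}$. Entries at impossible windows are arbitrary, provided that they record the action. Running times omit a polynomial factor in the bit length.

A *mediator* is a randomized procedure with memory. At step $h$, it receives a report $y_{h,i}\in\mathcal O_i$ from each player, may publish a message $m_h$, and privately recommends actions $\alpha_{h,i}$. Let $v_i$ be the payoff of player $i$ when everyone is truthful and obedient. Let $v_i^\dagger$ be her best payoff when she alone may misreport and disobey, adaptively and at every step.

**Definition 3** (Communication equilibrium). *A mediator is an $\varepsilon$-communication equilibrium if $\max_i\{v_i^\dagger-v_i\}\le\varepsilon$.*

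## 3 Decoy-Based Information Sharing

This section determines what players can be induced to disclose. Proofs are in Appendix A.

### 3.1 Three Witnesses

**Proposition 4.** *In a 3-witnessed $L$-decodable POMG, an $\varepsilon$-communication equilibrium can be computed in time $\mathrm{poly}(M,N,H,\log(1/\varepsilon))$.*

The mediator takes a majority vote on each signal and runs value iteration on the result. With two witnesses, it sees a disagreement but cannot tell who caused it. Moreover, if their interests are opposed, punishing one rewards the other.

### 3.2 Two Witnesses

We give the witnesses a permitted way to mislead. In the following protocol, the players choose their own actions.

**Algorithm 1** Decoy protocol with parameter $K$

1. For every ordered pair $(i,j)$ of distinct players, draw a secret cutoff $k_{ij}$ uniformly from $[K]$. The cutoffs are independent and are drawn once.
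2. **For** $h=1,\dots,H$:
   - Each player $i$ submits, for each $j\ne i$, values $z^1_{h,ij},\dots,z^K_{h,ij}$ from the alphabet of $o_{h,ij}$. These extend $K$ strings $z^t_{1:h,ij}$.
   - For each pair, publish the following set, without order, multiplicities or authorship:
   $$\Lambda_{h,ij}=\{z^t_{1:h,ij}:t\le k_{ij}\}\cup\{z^t_{1:h,ji}:t\le k_{ji}\}.$$
   - The players act.

A strategy of player $i$ is *candid* if $z^1_{h,ij}=o_{h,ij}$ always. Her other submissions and her actions are unrestricted.

**Lemma 5** (A lie is one extra decoy). *For every strategy $\sigma$ of player $i$, there is a candid strategy $\sigma^+$ that loses at most $(M-1)/K$ relative to $\sigma$ against any candid opponents.*

For computation, we also need short lists after a deviation. The mediator's *transcript* at step $h$ is $\kappa_h=(\boldsymbol y_1,\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_{h-1},\boldsymbol y_h)$.

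**Definition 6** (Transparency). *A mediator is $R$-transparent if each message history $m_{1:h}$ can occur with at most $R$ transcripts $\kappa_h$, counting all possible report sequences.*

**Theorem 7** (List disclosure). *For every $K\ge1$, every 2-witnessed POMG has an $\frac{M-1}{K}$-communication equilibrium with the following properties.*

1. *At every step, for each pair $i,j$, it publishes at most $2K$ strings, one of which is $o_{1:h,ij}$. This remains true under any unilateral deviation.*
2. *It is $(2K)^{M(M-1)}$-transparent.*

The theorem needs no decodability. Neither the error nor the list length grows with $H$.

## 4 Value Iteration Based on Lists

Theorem 7 is an existence result, and its strategies may depend on the whole history. We now search the transparent mediators efficiently. Proofs are in Appendix B.

### 4.1 List Representation of a Mediator

Let $\boldsymbol y(\boldsymbol o)$ be the truthful report profile. Let $\boldsymbol o^i(\boldsymbol y)$ be the joint observation obtained by reading each signal from its first witness other than $i$. This is the true observation whenever everyone except possibly $i$ is truthful. Write $x\oplus\boldsymbol o$ for the shifted window. We add a step $0$ with a dummy window, a single dummy action and no reward.

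A *slot automaton* is a mediator whose memory is a public *node* and a secret *slot* of that node. Each node has at most $R$ slots and carries two labels for each player $i$:

- a window $x_i(k)$ for each slot $k$, which is the true window if nobody other than $i$ has deviated;
- a partition $\Pi_i$ of the slots, which describes what $i$ knows in that case.

The root has one slot and the dummy window. A message $m$ consists of a node at the next step and a map $f_m$. This map assigns to each new slot $k'$ a triple $(k,\boldsymbol\alpha,\boldsymbol y)$ of an old slot, a recommendation profile and a report profile. A superscript $m$ denotes the labels of the new node. We require:

- **(C1)** $x_i^m(k')=x_i(k)\oplus\boldsymbol o^i(\boldsymbol y)$.
- **(C2)** Two new slots share a cell of $\Pi_i^m$ exactly when their triples agree on the $\Pi_i$-cell of $k$, on $\alpha_i$, on $y_i$, and on player $i$'s part of $\boldsymbol o^i(\boldsymbol y)$.

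A *local rule* at a node consists of nonnegative numbers $p,q$ such that
$$\sum_{\boldsymbol\alpha}p(\boldsymbol\alpha|k)=1,\qquad \sum_{(m,k'):\,f_m(k')=(k,\boldsymbol\alpha,\boldsymbol y)}q_m(k')=p(\boldsymbol\alpha|k)\quad\text{for all }k,\boldsymbol\alpha,\boldsymbol y.\tag{1}$$
In slot $k$, the mediator recommends $\boldsymbol\alpha\sim p(\cdot|k)$. After receiving the next reports $\boldsymbol y$, it selects a pair $(m,k')$ from the second sum with probability $q_m(k')/p(\boldsymbol\alpha|k)$. It publishes $m$ and moves to slot $k'$. At step $H$, all terms and constraints involving messages are omitted.

### 4.2 Optimistic and Pessimistic Backups

Given continuation values $u^m(k')$, the backup for obedient play is
$$\underline T_i[u](k)=\sum_{\boldsymbol\alpha}\Big[p(\boldsymbol\alpha|k)\,r_{h,i}(x_i(k),\boldsymbol\alpha)+\sum_{\boldsymbol o}P_h(\boldsymbol o|x_i(k),\boldsymbol\alpha)\sum_{f_m(k')=(k,\boldsymbol\alpha,\boldsymbol y(\boldsymbol o))}q_m(k')\,u^m(k')\Big].\tag{2}$$

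Now suppose that player $i$ deviates and has belief $\beta$ over the slots. She sees $\alpha_i$, plays $a_i$, observes $o_i$, reports $y_i$ and sees $m$. Her unnormalized belief $b$ over the new slots is defined as follows. For a slot $k'$ with triple $(k,\boldsymbol\alpha,\boldsymbol y)$, put $\boldsymbol o=\boldsymbol o^i(\boldsymbol y)$. Then
$$b(k')=\beta(k)\,q_m(k')\,P_h(\boldsymbol o\mid x_i(k),a_i,\boldsymbol\alpha_{-i})\tag{3}$$
if $(\boldsymbol\alpha,\boldsymbol o,\boldsymbol y)$ agrees with $(\alpha_i,o_i,y_i)$ and $\boldsymbol y_{-i}=\boldsymbol y(\boldsymbol o)_{-i}$. Otherwise $b(k')=0$. Given continuation functions $U^m$, her backup is
$$\overline T_i[U](\beta)=\sum_{\alpha_i}\max_{a_i}\Big[\sum_{k,\boldsymbol\alpha_{-i}}\beta(k)p(\boldsymbol\alpha|k)\,r_{h,i}(x_i(k),a_i,\boldsymbol\alpha_{-i})+\sum_{o_i}\max_{y_i}\sum_mU^m(b)\Big].\tag{4}$$

A *certificate* is a labeled node together with the following data for each $i$:

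- a pessimistic value $\underline v_i(k)$ for each slot;
- a belief $\beta_{i,I}\in\Delta(I)$ and an optimistic value $\overline v_{i,I}$ for each cell $I\in\Pi_i$.

For $b\ge0$ supported on $I$, with total mass $|b|$, the certificate defines
$$U_i(b)=|b|\,\overline v_{i,I}+\big\|\,b-|b|\,\beta_{i,I}\big\|_1.\tag{5}$$
The second term is a bonus for mismatched beliefs. If $\beta$ is supported on one cell, then by (C2) so is each vector in (3).

**Algorithm 2** List Value Iteration (LVI)

1. Set $K=\lceil2M/\varepsilon\rceil$, $R=(2K)^{M(M-1)}$ and $\delta=\varepsilon/(28(H+1))$.
2. Enumerate all certificates whose values are multiples of $\delta$ in $[-1,2]$ and whose beliefs have denominator $\lceil R/\delta\rceil$.
3. **For** $h=H,\dots,0$, and for each certificate:
   - Allow all messages that satisfy (C1) and (C2) and lead to a certificate kept at step $h+1$.
   - By linear programming, search for a local rule such that, for all $i,k,I$,
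   $$\underline v_i(k)\le\underline T_i[\underline v_i](k),\qquad \overline v_{i,I}\ge\overline T_i[U_i](\beta_{i,I}).\tag{6}$$
   The bracketed continuations are those of the successor certificates.
   - If a rule exists, keep the certificate and store the rule.
4. **Return** the automaton started at the kept root certificate with the smallest gap $\max_i\{\overline v_i-\underline v_i\}$.

**Theorem 8** (Guarantee of LVI). *In every 2-witnessed $L$-decodable POMG, LVI deterministically returns an $\varepsilon$-communication equilibrium in time*
$$(NH)^{(M/\varepsilon)^{O(M^2)}}.$$

### 4.3 Learned and Approximate Models

**Corollary 9.** *Consider a 2-witnessed POMG.*

1. *Let $\hat P$ be a window model that records actions. Suppose that its trajectory law is within total variation $\zeta$ of the true law under every joint-history policy. Then LVI applied to $\hat P$ returns an $(\varepsilon+2\zeta)$-communication equilibrium of the true game.*
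2. *Suppose that the game has $S$ states and its joint emissions satisfy $\|\mathbb O_h^\top(b-b')\|_1\ge\gamma\|b-b'\|_1$ for all state distributions $b,b'$. Then an $\varepsilon$-communication equilibrium can be computed in the time of Theorem 8 with $L=O(\gamma^{-4}\log(SH/\varepsilon))$.*

**Remark 10** (Comparison with (1; 4)). Part 1 allows any representation learner with the stated accuracy to be followed by a planner whose output withstands false reports. Part 2 is quasi-polynomial for fixed $M,\gamma,\varepsilon$. The algorithms of (4) have a better dependence on accuracy, but require the players to follow a prescribed sharing pattern.

## 5 Hardness with One or Two Witnesses

Our lower bounds apply to the task of *estimating*, within $\varepsilon$, a designated player's payoff in some $\varepsilon$-communication equilibrium. Anyone who can run an equilibrium mediator can do this by sampling. Proofs are in Appendix C.

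**Theorem 11** (Limits with two witnesses). *The following hold for three-player, 2-witnessed, 1-decodable POMGs.*

1. *For every $\varepsilon$, there is a game in which any $\varepsilon$-communication equilibrium that publishes a list containing the joint history must use lists of length at least $1/(8\varepsilon)$.*
2. *Estimation is PSPACE-hard when $1/\varepsilon$ is polynomial in the input size.*
3. *Under Gap-ETH, there is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, estimation is impossible in time $O((NH)^{c/\varepsilon})$.*

In a 2-witnessed game, any $M-1$ players can reconstruct the joint history. This consequence alone does not give an approximation scheme.

**Theorem 12** (Non-exclusive information is insufficient). *There are constants $M$ and $\varepsilon>0$ for which estimation is PSPACE-hard in 1-decodable POMGs where the histories of any $M-1$ players determine the joint history.*

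**Remark 13** (Cycles and expanders). In both constructions, incentives prevent the mediator from distinguishing neighboring hidden contexts. In Theorem 11, the contexts form a cycle, so revealing an interval of length $\Theta(1/\varepsilon)$ costs little. In Theorem 12, they form an expander, so keeping neighbors indistinguishable keeps almost everything hidden.

## 6 Conclusion

Two witnesses per signal make information sharing self-enforcing up to a short list, and such lists suffice for efficient value iteration. Several questions remain. The exponent of LVI is large, and we locate its optimal value only between $\Omega(1/\varepsilon)$ and $\mathrm{poly}(1/\varepsilon)$. Our equilibria use a trusted mediator and bound ex-ante gains, without requiring rationality after a deviation. Finally, Corollary 9 takes an accurate model as given and does not address manipulation of the training data.

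## References

1. Anonymous. Optimistic value iteration with representation learning for low-rank POMGs. Manuscript.
2. Q. Liu, C. Szepesvári, C. Jin. Sample-efficient reinforcement learning of partially observable Markov games. NeurIPS, 2022.
3. A. Altabaa, Z. Yang. On the role of information structure in reinforcement learning for partially-observable sequential teams and games. NeurIPS, 2024.
4. X. Liu, K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705.
5. N. Golowich, A. Moitra, D. Rohatgi. Planning and learning in partially observable systems via filter stability. STOC, 2023. See also arXiv:2201.04735.
6. F. Forges. An approach to communication equilibria. Econometrica, 1986.
7. R. Myerson. Multistage games with communication. Econometrica, 1986.
8. Y. Efroni, C. Jin, A. Krishnamurthy, S. Miryoosefi. Provable reinforcement learning with a short-term memory. ICML, 2022.
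9. X. Liu, H. You, K. Zhang. Principled learning-to-communicate with quasi-classical information structures. arXiv:2603.03664.
10. B. H. Zhang, T. Sandholm. Polynomial-time optimal equilibria with a mediator in extensive-form games. NeurIPS, 2022.
11. J. Gan, R. Majumdar, D. Mandal, G. Radanovic. Stochastic principal-agent problems. arXiv:2306.03832.
12. A. Postlewaite, D. Schmeidler. Implementation in differential information economies. Journal of Economic Theory, 1986.
13. V. Krishna, J. Morgan. A model of expertise. Quarterly Journal of Economics, 2001.
14. M. Battaglini. Multiple referrals and multidimensional cheap talk. Econometrica, 2002.
15. A. Ambrus, S. Takahashi. Multi-sender cheap talk with restricted state spaces. Theoretical Economics, 2008.
16. I. Arieli, I. Geffner, M. Tennenholtz. Mediated cheap talk design. AAAI, 2023.
17. G. Kol, M. Naor. Games for exchanging information. STOC, 2008.
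18. S. D. Gordon, J. Katz. Partial fairness in secure two-party computation. EUROCRYPT, 2010.
19. D. Abreu, D. Pearce, E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. Econometrica, 1990.
20. A. Nayyar, A. Mahajan, D. Teneketzis. Decentralized stochastic control with partial history sharing. IEEE Transactions on Automatic Control, 2013.
21. C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. Mathematics of Operations Research, 1987.
22. A. Condon, J. Feigenbaum, C. Lund, P. Shor. Random debaters and the hardness of approximating stochastic functions. SIAM Journal on Computing, 1997.
23. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.
24. P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.
25. A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica, 1988.

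## A Proofs of Sec. 3

### A.1 Proof of Proposition 4

Set $V_{H+1,i}=0$. Going backward, let $Q_{h,i}=r_{h,i}+P_hV_{h+1,i}$. At each window $x$, compute a correlated equilibrium $\pi_h(\cdot|x)$ of $(Q_{h,i}(x,\cdot))_i$ by linear programming. Let $V_{h,i}(x)$ be its payoff, rounded down to a multiple of $\varepsilon/H$.

The mediator decodes each signal by majority and recommends from $\pi_h$. No single player can change the decoded window. By backward induction, obedience from step $h$ earns at least $V_{h,i}$. Any deviation earns at most $V_{h,i}+(H-h+1)\varepsilon/H$, even for a player who knows the joint history. ∎

### A.2 Proof of Lemma 5

Take strategies to be defined on all input sequences. The strategy $\sigma^+$ runs $\sigma$ on the actual observations and published sets, and takes the same actions. When $\sigma$ would submit $(z^1,\dots,z^K)$ for partner $j$, it submits $(o_{h,ij},z^1,\dots,z^{K-1})$.

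Let $\boldsymbol k=(k_{ij})_{j\ne i}$, and let $u(\sigma,\boldsymbol k)\in[0,1]$ be player $i$'s expected payoff given these cutoffs. For $\boldsymbol k\in[K-1]^{M-1}$, compare $(\sigma,\boldsymbol k)$ with $(\sigma^+,\boldsymbol k+\boldsymbol1)$, holding all other randomness fixed.

As long as the two plays agree, player $i$ contributes the same strings to $\Lambda_{h,ij}$ in both, except that she adds the true string in the second. Her candid partner contributes that string anyway, since $k_{ji}\ge1$. The published sets therefore agree, and by induction so do the plays. Thus $u(\sigma,\boldsymbol k)=u(\sigma^+,\boldsymbol k+\boldsymbol1)$, and
$$\mathbb E\,u(\sigma,\boldsymbol k)\le\Pr[\exists j:k_{ij}=K]+\frac1{K^{M-1}}\sum_{\boldsymbol k\in[K-1]^{M-1}}u(\sigma^+,\boldsymbol k+\boldsymbol1)\le\frac{M-1}K+\mathbb E\,u(\sigma^+,\boldsymbol k).\qquad∎$$

### A.3 Proof of Theorem 7

Restrict Algorithm 1 to candid strategies. This is a finite game, so it has a mixed Nash equilibrium $\sigma^\star$. By Lemma 5, no strategy, candid or not, gains more than $(M-1)/K$ against $\sigma^\star$. Extend each $\sigma_i^\star$ to impossible input sequences in any candid way.

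**The mediator.** It simulates Algorithm 1 with the strategies $\sigma^\star$, feeding the reports of player $i$ to $\sigma_i^\star$ as observations. It publishes the sets and recommends the simulated actions.

It also publishes *alarms*, which the simulated strategies ignore. For each $i$, fix another witness $j(i)$ of her action. At step $h\ge2$, if the report of $i$ or of $j(i)$ shows an action of $i$ different from $\alpha_{h-1,i}$, the mediator publishes $(i,\alpha_{h-1,i})$.

**Incentives.** A lone deviator can compute the alarm about $i$ herself:

- If she is neither $i$ nor $j(i)$, it never occurs.
- If she is $i$, she knows her recommendation, her own report, and the action that $j(i)$ truthfully reports.
- If she is $j(i)$, she knows her own report and sees the action of $i$, who is truthful and obedient.

She can therefore reproduce any deviation within Algorithm 1, by running her own copy of her equilibrium strategy on the reports she would have sent. Her gain is at most $(M-1)/K$.

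**Lists.** Each $\Lambda_{h,ij}$ has at most $2K$ elements and contains both players' reported versions of $o_{1:h,ij}$. Under a unilateral deviation, at least one of these is true.

**Transparency.** Every signal of player $i$ has a second witness. Her report history is therefore determined by her reported versions of $o_{1:h,ij}$ for $j\ne i$. This leaves at most $(2K)^{M(M-1)}$ candidates for $\boldsymbol y_{1:h}$. Each past recommendation either appears in an alarm or equals the action reported at the following step. Hence $\boldsymbol y_{1:h}$ and the messages determine $\kappa_h$. ∎

## B Proofs of Sec. 4

### B.1 Bellman Equations

Fix a slot automaton, a node and a player $i$. Let $W_i(k)$ be her remaining payoff when play starts in slot $k$ with true window $x_i(k)$ and everyone is truthful and obedient.

For $b\ge0$, let $V_i(b)$ be the maximum, over her continuation strategies, of the $b$-weighted sum of her remaining payoffs from these starting points. She is not told $k$. This is a maximum of linear functions with coefficients in $[0,1]$, so it is positively homogeneous and 1-Lipschitz in $\ell_1$.

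If the others are truthful, (C1) shows that the true window in the next slot $k'$ is $x_i^m(k')$. Conditioning on one step therefore gives
$$W_i=\underline T_i[W_i],\qquad V_i=\overline T_i[V_i].\tag{7}$$

We also use the following consequence of (1). Fix the choices $a_i(\alpha_i)$ and $y_i(\alpha_i,o_i)$ in (4). The map from $\beta$ to the family of vectors $b$ is then linear and nonnegative, and
$$\sum_{\alpha_i,o_i,m}|b|=|\beta|.\tag{8}$$
In particular, this map does not increase $\ell_1$ distances.

### B.2 Proof of Theorem 8

**Kept certificates are valid.** In the automaton defined by the stored rules, we claim that
$$W_i(k)\ge\underline v_i(k),\qquad V_i(\beta_{i,I})\le\overline v_{i,I}.$$
Suppose this holds at step $h+1$. Homogeneity and the Lipschitz property give $V_i^m(b)\le U_i^m(b)$ for every $b$ supported on a cell. Both backups are monotone in their continuations, so (6) and (7) prove the claim at step $h$. At step $H$ there is no continuation and the same argument applies.

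At the root, we obtain $v_i^\dagger-v_i\le\overline v_i-\underline v_i$. It remains to find a kept root certificate with gap at most $\varepsilon$.

**An exact automaton.** Theorem 7 supplies an $R$-transparent $\varepsilon/2$-equilibrium. Represent it as a slot automaton on a tree. The nodes are its message histories, and the slots are the transcripts that can occur with them. The map $f_m$ splits a transcript into its prefix and its last recommendations and reports. The labels are defined by (C1) and (C2).

The local rules are the mediator's conditional output probabilities given its transcript and past messages. These reproduce its behavior against all strategies, since its internal randomness affects play only through its outputs. From now on, $W_i$ and $V_i$ refer to this automaton.

Define exact beliefs $\beta^\star_{i,I}$ from the root downward. A cell $I'$ of a child determines its parent cell $I$ and the values $\alpha_i,y_i,o_i$. Because $o_i$ records her action, at most one $a_i$ gives a nonzero vector in (3). Compute that vector from $\beta^\star_{i,I}$ and normalize it to obtain $\beta^\star_{i,I'}$. If there is no nonzero vector, choose any belief on $I'$.

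**Rounding.** Put $\Delta_h=7(H+1-h)\delta$, so that $\Delta_0=\varepsilon/4$. Give each step-$h$ node a grid certificate satisfying
$$\|\beta_{i,I}-\beta_{i,I}^\star\|_1\le\delta,$$
$$\Delta_h-\delta\le\overline v_{i,I}-V_i(\beta^\star_{i,I})\le\Delta_h,\qquad \Delta_h-\delta\le W_i(k)-\underline v_i(k)\le\Delta_h.$$

We check (6) with the node's own local rule. By (7),
$$\underline T_i[\underline v_i](k)\ge W_i(k)-\Delta_{h+1}\ge\underline v_i(k).$$

Each vector $b$ computed from $\beta^\star_{i,I}$ is a multiple of an exact belief at the child. Hence $U_i^m(b)\le V_i^m(b)+|b|(\Delta_{h+1}+\delta)$. By (7) and (8),
$$\overline T_i[U_i](\beta^\star_{i,I})\le V_i(\beta^\star_{i,I})+\Delta_{h+1}+\delta.$$
On each cell, the function (5) is 4-Lipschitz. Rewards are at most 1, so (8) shows that $\overline T_i[U_i]$ is 5-Lipschitz on $\Delta(I)$. Therefore
$$\overline T_i[U_i](\beta_{i,I})\le V_i(\beta^\star_{i,I})+\Delta_{h+1}+6\delta\le\overline v_{i,I}.$$

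**Merging.** Several messages may have the same rounded certificate and the same map $f_m$. Merge them by adding their vectors $q_m$. This preserves (1) and (2). It cannot increase (4), because (3) is linear in $q_m$ and (5) is subadditive on each cell.

By backward induction, LVI keeps every rounded certificate. The rounded root has gap at most $\varepsilon/2+2\Delta_0=\varepsilon$.

**Running time.** There are at most $N$ joint actions and $N^M$ report profiles. The numbers of certificates and messages are thus at most $(NHR/\varepsilon)^{O(MR)}$.

For a fixed certificate, the vectors (3) are linear in $q$, and the cells containing them do not depend on $q$. Introducing a variable for each maximum and absolute value turns (1) and (6) into a linear program of size polynomial in these counts. Its coefficients involve only the input and the grids, so their bit length does not grow across steps. Substituting $R=(M/\varepsilon)^{O(M^2)}$ completes the proof. ∎

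### B.3 Proof of Corollary 9

A mediator together with any unilateral deviation defines a randomized joint-history policy. Replacing $\hat P$ by the true model therefore changes each of $v_i$ and $v_i^\dagger$ by at most $\zeta$. This proves part 1.

For part 2, we use belief contraction (5, Theorem 4.1 of the arXiv version). There is a universal $C$ such that, if $L\ge C\gamma^{-4}\log(S/\eta)$, the filter restarted from the uniform prior $L$ steps earlier has expected $\ell_1$ error at most $\eta$ under every policy. During the first $L$ steps, the exact filter is used.

Define $\hat P$ by predicting from this filter. Coupling step by step bounds the trajectory error by $H\eta$. Take $\eta=\varepsilon/(4H)$ and apply part 1 with accuracy $\varepsilon/2$. ∎

## C Proofs of Sec. 5

### C.1 A Game on a Graph

A *word problem* consists of deterministic finite automata indexed by a set $\mathcal V$, with transitions that may depend on time. They read a word $\omega\in\{0,1\}^T$. Each position is designated as either a fair coin or a letter chosen by a solver who sees the earlier letters. Let $\mathrm{acc}_u(\omega)$ indicate acceptance by automaton $u$, and let
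$$\mathrm{val}=\max_{\text{strategies}}\ \mathbb E\Big[\frac1{|\mathcal V|}\sum_{u\in\mathcal V}\mathrm{acc}_u(\omega)\Big].$$

We use one theorem and one hypothesis.

- For a CNF formula with chosen and random variables, approximating the optimal expected number of satisfied clauses within some constant ratio is PSPACE-hard (22). With one two-state automaton per clause, we have $\mathrm{val}\ge1/2$. Thus approximating $\mathrm{val}$ within some additive constant $c_0>0$ is PSPACE-hard.
- Gap-ETH (23; 24) states that there are $c_1,c_2>0$ with the following property. For 3-CNF formulas with $n$ variables and $O(n)$ clauses, no randomized $O(2^{c_1n})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates a $c_2$ fraction of the clauses.

Let $G$ be a connected simple $D$-regular graph on $\mathcal V$, with $D\ge2$. The game has one solver and $M-1$ informants, each with a single action.

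1. A uniformly random edge $e$ is drawn and hidden from the solver.
2. The word is generated publicly, and the automata of the two endpoints of $e$ read it.
3. A uniformly random endpoint $u$ of $e=\{u,v\}$ is shown publicly. The solver guesses a neighbor of $u$.
4. A final public signal announces the rewards. The solver receives $\frac12(\boldsymbol1[\text{guess}=v]+\mathrm{acc}_u(\omega))$. One informant, the *owner* of $(u,v)$, receives $\boldsymbol1[\text{guess}\ne v]$. The other informants receive zero.

All actions are public. There are two versions of the informants' private signals.

**Cycle game.** The graph is the cycle $\mathbb Z_k$, with $k\ge3$. Two informants both see $e$ and the states of its two automata, so the game is 2-witnessed. Informant 1 owns the pairs $(u,u+1)$, and informant 2 owns the pairs $(u,u-1)$. Their *standard lies* shift the edge by $-1$ and $+1$, respectively, and report the corresponding automaton states.

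**Colored game.** Color $G$ greedily with $D^2+1$ colors so that vertices within distance two have different colors. Each color is an informant. If an endpoint of $e$ has her color, she sees that vertex and its automaton state. Otherwise she sees a blank. The owner of $(u,v)$ is the color of $v$. Each informant's standard lie is to report a blank throughout.

Both games are 1-decodable, and standard lies report public signals truthfully. Both also have the following property.

**(P)** *If $e=\{u,v\}$ and the owner of $(u,v)$ uses her standard lie, then the report profile depends only on $u$ and the public history.*

In the cycle game, the two informants then report $\{u-1,u\}$ and $\{u,u+1\}$, respectively. In the colored game, only $u$ and its automaton state are reported.

Let $\rho$ be a constant such that, for every function $\phi:\mathcal V\to\mathbb R$,
$$\mathbb E_{u,v\in\mathcal V}|\phi(u)-\phi(v)|\le\rho\ \mathbb E_{u\sim v}|\phi(u)-\phi(v)|.\tag{9}$$
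The left side averages over independent vertices, and the right side over edges. On the cycle, we may take $\rho=k$. If $G$ has edge expansion $\lambda$, we may take $\rho=D/\lambda$, as follows by integrating over the level sets of $\phi$.

**Lemma 14.** *In either game, the solver's payoff $v_{\mathrm s}$ in any $\varepsilon$-communication equilibrium satisfies*
$$\big|2v_{\mathrm s}-1/D-\mathrm{val}\big|\le(2\rho D+1)(M+1)\varepsilon.$$

*Proof.* Suppose that $e=\{u,v\}$, that $u$ is shown, and that the owner of $(u,v)$ uses her standard lie. By (P), the law $g_u$ of the guess does not depend on $v$. The informants' payoffs from their respective standard lies therefore sum to
$$\frac1{D|\mathcal V|}\sum_u\sum_{v\sim u}\big(1-g_u(v)\big)=1-\frac1D.$$
Their equilibrium payoffs sum to $1-g$, where $g$ is the probability of a correct guess. Hence
$$g\le1/D+(M-1)\varepsilon.\tag{10}$$

Let $Q_e$ be the equilibrium law of the word given the edge $e$, and put
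$$d_u=\sum_\omega\max_{e\ni u}Q_e(\omega)-1.$$
The solver may obey until the guess and then guess by maximum likelihood. This succeeds with probability $(1+\mathbb E_ud_u)/D$, which is therefore at most $g+2\varepsilon$. It follows that
$$\mathbb E_ud_u\le D(M+1)\varepsilon.\tag{11}$$

Let $\bar Q_u$ be the average of $Q_e$ over $e\ni u$. For such an edge,
$$\mathrm{TV}(\bar Q_u,Q_e)=\sum_\omega(\bar Q_u(\omega)-Q_e(\omega))_+\le d_u.$$
Thus $\mathrm{TV}(\bar Q_u,\bar Q_v)\le d_u+d_v$ for adjacent vertices. Applying (9) for each $\omega$ and using (11) gives
$$\mathbb E_{u,v\in\mathcal V}\,\mathrm{TV}(\bar Q_u,\bar Q_v)\le2\rho D(M+1)\varepsilon.$$

Each $\bar Q_v$ is generated by a randomized strategy for the word problem, which samples an edge at $v$ and simulates the mediator and informants. Therefore $\mathbb E_u\mathbb E_{\bar Q_v}\mathrm{acc}_u\le\mathrm{val}$. The equilibrium acceptance probability consequently satisfies
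$$\mathbb E_u\mathbb E_{\bar Q_u}\mathrm{acc}_u\le\mathrm{val}+2\rho D(M+1)\varepsilon.$$
Together with (10), this gives the upper bound.

For the lower bound, the solver may play an optimal strategy for the word problem and guess uniformly. Hence $2v_{\mathrm s}\ge1/D+\mathrm{val}-2\varepsilon$. ∎

### C.2 Proof of Theorem 11

We use the cycle game, where $D=2$ and $M=3$. By Lemma 14, estimating $v_{\mathrm s}$ within $\varepsilon$ determines $\mathrm{val}$ within $(16k+6)\varepsilon$.

**Part 1.** Take $T=1$ and $k>1/(8\varepsilon)$. Suppose that the first message lists at most $\ell<k$ edges and always includes the true one. The derivation of (11) also applies with this list in place of the word. With $Q_e$ now denoting the law of the list, it gives $\sum_ud_u\le8k\varepsilon$.

Here $d_u=\mathrm{TV}(Q_e,Q_{e'})$ for the two edges at $u$. Every list $\Lambda$ misses an edge, so the total variation of the sequence $Q_e(\Lambda)$ around the cycle is at least twice its maximum. Hence
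$$\sum_ud_u\ge\sum_\Lambda\max_eQ_e(\Lambda)\ge\frac1\ell\sum_\Lambda\sum_eQ_e(\Lambda)=\frac k\ell.$$
Thus $\ell\ge1/(8\varepsilon)$.

**Part 2.** Use one vertex per clause and take $\varepsilon=c_0/(16k+6)$.

**Part 3.** Let $k=\lfloor c_2/(100\varepsilon)\rfloor$, with $\varepsilon$ small enough that $k\ge3$. Split the $O(n)$ clauses of a Gap-ETH instance as evenly as possible into $k$ groups. The solver chooses all $n$ variables. The automaton of a group stores the variables in its clauses and accepts if all those clauses hold.

For fixed $\varepsilon$, we have $N=2^{O(n/k)}$ and $H=n+2$. A satisfiable formula has $\mathrm{val}=1$. In the other case, $\mathrm{val}\le1-c_2/2$ once there are at least $k$ clauses. Since $(16k+6)\varepsilon<c_2/4$, estimation distinguishes the two cases.

An $O((NH)^{c/\varepsilon})$-time algorithm would do so in time $2^{O((c+\varepsilon)n)}\mathrm{poly}(n)$, including construction of the game. This contradicts Gap-ETH for sufficiently small $c$ and $\varepsilon$. ∎

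### C.3 Proof of Theorem 12

Take an instance of the problem in (22) with $k$ clauses. Choose an explicit simple expander of constant degree (25) whose number of vertices is at least $k^2$ and polynomial in $k$. Distribute the clause automata over its vertices as evenly as possible. This changes $\mathrm{val}$ by at most $1/k$.

The colored game has polynomial size, and $M$, $D$ and $\rho$ are constants. By Lemma 14, estimation at a sufficiently small constant $\varepsilon$ approximates the original value within $c_0$ for large $k$. It is therefore PSPACE-hard.

It remains to check that any $M-1$ histories determine the joint history. The solver's history is public. Suppose that an informant is removed. If the others see both endpoints, her private signal is blank. Otherwise they see one endpoint, and hers is its unique neighbor of her color. Her automaton state is then determined by the public word. ∎
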